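# Theoretical Analysis of Supervisor Burden: Optimal Query Bounds in High-Dimensional State Spaces

Claude

*Autonomous unpublished manuscript*

## I. Problem Statement

We ask how often a robot must consult a supervisor in order to match the supervisor's control to within $\varepsilon$ at every step, in a state space of arbitrarily high dimension. For a Lipschitz supervisor that recovers from errors, we show that the minimax answer is

$$\Theta\big(\varepsilon^{-(k+q\tau)}\big).$$

Here $k$ is the dimension of the set of states that the supervisor itself visits, $q$ is the dimension of the disturbance, and $\tau$ is the supervisor's recovery time, defined by the sharp threshold in Eq. 1. A variant of the SHIV algorithm of Laskey et al. [9] attains this bound for every state dimension and horizon. Apart from the case of equality at the threshold, no learner does better.

**Dynamics and Errors.** States lie in $\mathbb R^d$ and controls in $\mathbb R^m$, with Euclidean norms. The dynamics are $x_{t+1}=f(x_t,u_t,w_t)$. The disturbances $w_t\in[0,1]^q$ are i.i.d., and $x_0$ is drawn from a distribution on a set $\mathcal X_0$. Neither $f$ nor the supervisor's policy $\tilde\pi:\mathbb R^d\to\mathbb R^m$ is known. The *error* at time $t$ is $e_t=u_t-\tilde\pi(x_t)$, so that

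$$x_{t+1}=F(x_t,e_t,w_t),\qquad F(x,e,w)=f(x,\tilde\pi(x)+e,w).$$

Let $\mathcal M$ be the set of states reachable from $\mathcal X_0$ with no errors. Let $\mathcal N(S,r)$ be the least number of balls of radius $r$ that cover $S$. We make three assumptions.

- **(A1)** $\tilde\pi$ is $L$-Lipschitz and $f$ is $\Lambda$-Lipschitz.
- **(A2)** $\mathcal N(\mathcal M,r)\le (A/r)^k$ for $0<r\le1$, where $k\ge1$ is an integer.
- **(A3)** There are numbers $\gamma_0\ge\gamma_1\ge\cdots\to0$ with the following property. If two trajectories share their initial state and disturbances, and their errors agree on the $j$ steps preceding time $t$, then $\|x_t-x'_t\|\le\gamma_j\max_{s<t}\|e_s-e'_s\|$.

Assumption (A3) is a fading memory condition [1] on the supervisor's closed loop. It follows from exponential incremental stability, the usual assumption in continuous imitation learning [14], [17], imposed along shared disturbances as in [2]. The *recovery time* is

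$$\tau=\min\{j\ge0: L\gamma_j<\theta_m\},\qquad \theta_m=\sqrt{1+1/m}. \tag{1}$$

**Objective.** A run lasts $T$ steps. At each step the learner observes $x_t$, makes any number of *calls*, and chooses $u_t$. A call returns either a label $\tilde\pi(x)$ or a simulated transition $f(x,u,w)$, at arguments of the learner's choice. A step with $\|e_t\|>\varepsilon$ is a *violation*. We seek to minimize the *burden*

$$B=\#\text{calls}+\#\text{violations}.$$

Accurate steps are free, and the learner may learn from them. By (A3), a run without violations stays within $\gamma_0\varepsilon$ of the supervisor's trajectory. We also treat the on-policy surrogate loss of [9], [12]:

$$\mathcal L_T=\frac1T\sum_{t<T}E\|e_t\|^2. \tag{2}$$

Throughout, $0<\varepsilon\le1$. Positive constants $C,c$ may depend on the fixed parameters of the problem and of the algorithm, but never on $\varepsilon$, $d$ or $T$.

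## II. Risky and Safe States

SHIV requests a label when a One Class SVM declares a state risky. Related novelty tests appear in [3], [4], [6], [10]. We need only a geometric property of the test. Let $\mathcal D$ be the set of labeled states, fix $\omega\ge1$, and set $\sigma=\varepsilon/(2L)$. We allow any rule such that

$$\operatorname{dist}(x,\mathcal D)\le\sigma/\omega\ \Longrightarrow\ x\text{ is safe}\ \Longrightarrow\ \operatorname{dist}(x,\mathcal D)\le\sigma. \tag{3}$$

All other states are risky. The kernel test $\max_{x'\in\mathcal D}e^{-\|x-x'\|^2/\sigma^2}\ge e^{-1}$ is an example with $\omega=1$. Lemma 4.3 of [9] gives an implication of the second kind for the One Class SVM. The first can be enforced by also accepting all states within $\sigma/\omega$ of the data.

The difficulty is that the robot's errors move it off $\mathcal M$. Covering a neighborhood of $\mathcal M$ can take exponentially many balls in $d$. We will show that only a much smaller set matters. The *recovery set* $\mathcal R$ consists of the states reachable from $\mathcal M$ in at most $\tau$ steps with errors of norm at most $\varepsilon$.

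## III. SHIV with Look-Back

Like SHIV and DAgger [12], the algorithm alternates between fitting a policy and executing it. It starts with $\mathcal D$ empty. It needs $L$, $\varepsilon$ and a look-back length $h$, and it neither simulates transitions nor observes disturbances.

### A. Step 1

The controls at $x$ that are consistent with the labels form the compact set

$$V(x)=\{v:\|v-\tilde\pi(x')\|\le L\|x-x'\|\text{ for all }x'\in\mathcal D\},$$

which contains $\tilde\pi(x)$. For $v\in V(x)$, let $\operatorname{far}(v)=\max_{v'\in V(x)}\|v-v'\|$. If $V(x)$ is a single point, the policy returns that point. Otherwise it returns

$$\pi_{\mathcal D}(x)\in\arg\min_{u}\ \max_{v\in V(x)}\frac{\|u-v\|}{\operatorname{far}(v)}. \tag{4}$$

For $m=1$ this is the classical midpoint rule of Lipschitz interpolation [15].

### B. Step 2

At a safe state, the robot applies $\pi_{\mathcal D}(x_t)$. At a risky state, it requests labels for those of $x_{\max(t-h,0)},\dots,x_t$ that are still unlabeled, adds them to $\mathcal D$, and applies $\tilde\pi(x_t)$.

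The algorithm thus also labels the safe states that led up to a risky one, where the errors that caused the excursion were made.

## IV. Theoretical Analysis

We review what is known, prove the upper bound, and then prove the matching lower bound.

**Earlier Analyses.** DAgger labels every visited state and obtains a no-regret guarantee [12]. For SHIV, Theorem 4.4 of [9] states that guarantee with additional bias terms, but does not bound the total number of labels. Later query bounds, for finite action sets, use the eluder dimension of the model class [13] or a packing of the state space [10]. For Lipschitz classes both are exponential in $d$.

For continuous controls, Simchowitz et al. [14] prove that errors can compound exponentially when the learner cannot interact. Zhang et al. [17] remove this compounding by noise injection, for smooth deterministic systems. Lower bounds that allow interaction, such as those in [5], match the rate of supervised learning. We know of no earlier bound in which interactive learners have a worse exponent than regression on the supervisor's own states. Sharp thresholds for Lipschitz uncertainty do occur in adaptive control, notably the constant $3/2+\sqrt2$ of Xie and Guo for scalar systems [16].

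**Upper Bound Analysis.** The first lemma is a weighted form of Jung's theorem [7], and its proof follows the classical one.

*Lemma 4.1:* For every $x$ and every $x'\in\mathcal D$,

$$\|\pi_{\mathcal D}(x)-\tilde\pi(x)\|\le\frac{L\|x-x'\|+\|\tilde\pi(x)-\tilde\pi(x')\|}{\sqrt2\,\theta_m}.$$

*Proof:* We may assume that $V(x)$ has more than one point. Let $u$ be the minimizer in Eq. 4 and $\chi$ the minimum value. Then $u$ lies in the convex hull of the points attaining the maximum, since otherwise a small move toward that hull would lower the maximum.

By Carathéodory's theorem, $u=\sum_{i=0}^m\lambda_iv_i$ is a convex combination with $\|u-v_i\|=\chi r_i$, where $r_i=\operatorname{far}(v_i)$. Since $\|v_i-v_j\|\le\min(r_i,r_j)$,

$$2\chi^2\sum_i\lambda_ir_i^2=\sum_{i\ne j}\lambda_i\lambda_j\|v_i-v_j\|^2\le\Big(\sum_i\lambda_ir_i\Big)^2-\sum_i\lambda_i^2r_i^2 .$$

By Cauchy–Schwarz, the right side is at most $\frac m{m+1}(\sum_i\lambda_ir_i)^2\le\frac m{m+1}\sum_i\lambda_ir_i^2$. Hence $\chi\le1/(\sqrt2\theta_m)$.

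Finally, $V(x)$ lies within $L\|x-x'\|$ of $\tilde\pi(x')$. So $\operatorname{far}(\tilde\pi(x))$ is at most the numerator in the statement. ∎

*Lemma 4.2:* For each fixed $c_0>0$,

$$\mathcal N(\mathcal R,c_0\varepsilon)\le\varepsilon^{-k}\min\{C\varepsilon^{-q\tau},\,C^d\}.$$

If $f$ has a derivative in $(x,u)$ that is Lipschitz in $(x,u,w)$, then $\mathcal N(\mathcal R,c_0\varepsilon)\le C\varepsilon^{-k}$, where $C$ also depends on that Lipschitz constant.

*Proof:* Fix $i\le\tau$. A state reached in $i$ steps is a $C$-Lipschitz function of its starting point $x\in\mathcal M$, the disturbances $W\in[0,1]^{qi}$, and the errors. At scale $c\varepsilon$, these arguments have covers of sizes $C\varepsilon^{-k}$, $C\varepsilon^{-qi}$ and $C$. This gives the first bound. The second holds because $\mathcal R$ lies within $\gamma_0\varepsilon$ of $\mathcal M$.

For the last claim, the $i$ applied controls differ from those along the supervisor's trajectory from $(x,W)$ by a vector $U\in\mathbb R^{mi}$ with $\|U\|\le C\varepsilon$. By Taylor's theorem, the state reached is

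$$\bar x+P(x,W)\,U+O(\varepsilon^2),$$

where $\bar x\in\mathcal M$ and the matrix $P$ is bounded and Lipschitz by the chain rule. Cover $\bar x$ and $U$ at scale $c\varepsilon$, and $(x,W)$ at the constant scale $c$. This proves the claim for small $\varepsilon$, and the first bound handles the remaining $\varepsilon$. ∎

*Theorem 4.3:* There are $h,c_0,C$, depending only on $m,L,\omega$ and $(\gamma_j)$, such that SHIV with look-back $h$ commits no violation and requests at most $C\mathcal N(\mathcal R,c_0\varepsilon)$ labels. In particular,

$$B=O\big(\varepsilon^{-(k+q\tau)}\big).$$

This holds for every $d$ and every disturbance sequence, in total over any number of rollouts of any lengths.

*Proof:* At a risky state the error is zero. At a safe state, Lemma 4.1 and Eq. 3 bound it by $\sqrt2L\sigma\le\varepsilon$. Thus there are no violations.

*Types.* Let $\delta=c_0\varepsilon$ and fix a minimal $\delta$-cover of $\mathcal R$. For a visited state $x_s$, setting all but the last $\tau$ errors to zero produces a state in $\mathcal R$. Let $\hat x_s$ be a center of the cover within $\delta$ of that state. Put $r_s=\|x_s-\hat x_s\|$ and $R_s=\delta\lceil r_s/\delta\rceil$. By (A3), $r_s\le\gamma_\tau\varepsilon+\delta$.

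Partition $\mathbb R^m$ into cubes of diameter $L\delta$. The *type* of the visit consists of $\hat x_s$, $R_s$, and the cube containing $\tilde\pi(x_s)$. Since $\|\tilde\pi(x_s)-\tilde\pi(\hat x_s)\|\le Lr_s$, there are at most $C\mathcal N(\mathcal R,\delta)$ types.

Call the visit *supported* if, when $x_s$ is observed, $\mathcal D$ contains the state of an earlier visit of the same type within distance $\sqrt2R_s+\delta$. By Lemma 4.1, a supported visit satisfies

$$\operatorname{dist}(x_s,\mathcal D)\le\sqrt2r_s+3\delta,\qquad\|e_s\|\le Lr_s/\theta_m+3L\delta. \tag{5}$$

*A window of supported visits ends in a safe state.* Take $h=JH$ for integers $J\ge1$ and $H>\tau$. Let $E_s=\max_{s-H\le i<s}\|e_i\|$, with $e_i=0$ for $i<0$. Apply (A3) twice, first removing the errors more than $H$ steps old and then those more than $\tau$ steps old:

$$r_s\le\delta+\gamma_H\varepsilon+\gamma_\tau E_s. \tag{6}$$

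Suppose that all visits in $[t-h,t]$ are supported. Throughout this window, Eqs. 5 and 6 give

$$\|e_s\|\le\lambda E_s+\xi,\qquad\lambda=L\gamma_\tau/\theta_m<1,\qquad\xi=L(\gamma_H\varepsilon+4\delta).$$

Induction on $j=0,\dots,J$ shows that $\|e_s\|\le\lambda^j\varepsilon+\xi/(1-\lambda)$ whenever $t-h+(j-1)H\le s<t$. Therefore

$$\operatorname{dist}(x_t,\mathcal D)\le\sqrt2\Big(\delta+\gamma_H\varepsilon+\gamma_\tau\lambda^J\varepsilon+\frac{\gamma_\tau\xi}{1-\lambda}\Big)+3\delta .$$

Choose $J,H$ large and $c_0$ small, independently of $\varepsilon$, so that the right side is at most $\sigma/\omega$. Then $x_t$ is safe. Hence the window of every risky time contains an unsupported visit.

*Counting.* Select the first risky time. Then repeatedly select the next risky time that is more than $h$ steps later or lies in a later rollout. Each selected time accounts for at most $2h+1$ labels. The selected windows are disjoint, and each is fully labeled before the next begins.

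Take one unsupported visit from each selected window. If $n$ of these visits share a type with radius $R$, their states lie in a ball of radius $R$ and are pairwise more than $\sqrt2R+\delta$ apart. As in Rankin's bound [11], summing squared distances over ordered pairs gives

$$n(n-1)(2R^2+\delta^2)\le2n^2R^2 .$$

Thus $n\le1+2R^2/\delta^2\le C$. Multiplying by the number of types and by $2h+1$ completes the proof. ∎

The supervisor does not have to be available in real time.

*Corollary 4.4:* Run $n$ rollouts of length at most $T$. End each at its first risky state and collect the labels afterwards. This uses $O(\varepsilon^{-(k+q\tau)})$ labels, whatever $n$ and $T$ are. A policy drawn uniformly from the $n$ executed policies completes a fresh rollout unaided and without violations, with probability at least $1-C\varepsilon^{-(k+q\tau)}/n$.

*Proof:* Each rollout that meets a risky state adds a label, so there are at most $C\varepsilon^{-(k+q\tau)}$ such rollouts. The probability that the drawn policy meets a risky state is their expected fraction. ∎

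**Lower Bound Analysis.** We build a system in which an error starts a small deviation, called a *packet*, whose direction records the next $\tau$ disturbances. The supervisor's response to the packet depends on a hidden value attached to that direction. An uninformed response creates a larger error on average, which starts a new packet. Hiding the stabilizing response away from the supervisor's states is an idea of [14]. Here it must remain hidden from a learner that interacts.

Let $p=q\tau\ge1$ and $\gamma=\gamma_{\tau-1}$, and suppose $L\gamma>\theta_m$. Increasing $\varepsilon$ can only reduce the burden, so we may assume that $1/\varepsilon$ is an integer. We fix constants $\beta\in[1/2,1)$ and $\zeta\in(0,1/8]$ below. Let $K=\lceil e^{1/\zeta^2}\rceil$, and put

$$N=\varepsilon^{-k},\quad M=\lceil\varepsilon^{-p/(1-\beta)}\rceil,\quad\eta=\frac{\varepsilon}{8M},\quad a_{\min}=\varepsilon M^{-1/\beta},\quad\varepsilon_\ell=\varepsilon K^{-\ell}.$$

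The *levels* are the integers $0\le\ell\le\ell_{\max}=\lceil\log_K(\varepsilon/a_{\min})\rceil+1$. Disturbances are uniform on $[0,1]^q$. The state is $x=(y,z^1,\dots,z^\tau)$, and initially all $z^i=0$.

*The track.* List the grid $\varepsilon\{0,\dots,1/\varepsilon-1\}^k$ as $o_1,\dots,o_N$, with consecutive points adjacent. *Site* $j$ consists of the points

$$o_j+\tfrac\varepsilon8\big(i/M+2^{i-M}\big)(1,0,\dots,0),\qquad i=1,\dots,M.$$

Their union is the track $\mathcal Y\subset[0,1]^k$. The coordinate $y$ visits these $NM$ points in order, one per step, and then remains at the last.

Track points are at least $\eta$ apart, and different sites are at least $3\varepsilon/4$ apart. Each move is at most 20 times the distance from its starting point to the nearest other track point. The successor map is therefore 41-Lipschitz.

*The packets.* An *address* of age $i\le\tau$ is a tuple $\alpha=(j,\ell,Q_1,\dots,Q_i)$. It specifies a site, a level, and $i$ cubes of the grid of side $\varepsilon_\ell$ on $[0,1]^q$. Addresses of age $\tau$ are *full*. Each site has $\varepsilon_\ell^{-p}$ full addresses at level $\ell$.

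There are at most $\varepsilon^{-C}$ addresses in all. Random sign vectors and Hoeffding's inequality therefore give unit vectors $v_\alpha$, in dimension $O(\log(1/\varepsilon))$, with $|\langle v_\alpha,v_{\alpha'}\rangle|\le\zeta^2/2$ for $\alpha\ne\alpha'$. Each $z^i$ lies in a copy of this space.

Let $b_\tau=b=\gamma/(1+\zeta)^2$, and $b_i=\zeta b/\sqrt\tau$ for $i<\tau$. Define the cutoffs

$$\psi(r)=\min\{1,\operatorname{dist}(r,\mathbb Z)/\zeta\},\qquad\psi_\ell(w)=\prod_{i=1}^q\psi(w^{(i)}/\varepsilon_\ell).$$

Given an error $e$ and a disturbance $w$ at site $j$, put

$$a=\min(\|e\|,\varepsilon),\qquad\nu=\log_K(\varepsilon/a)+w^{(1)},\qquad\ell=\lfloor\nu\rfloor .$$

Note that $\varepsilon_\ell/K\le a\le K\varepsilon_\ell$. Writing $Q_\ell(w)$ for the cube of level $\ell$ containing $w$, the map $F$ sets

$$z^1_{\text{next}}=b_1a\,\psi(\nu)\,\psi_\ell(w)\,v_{(j,\ell,Q_\ell(w))}.$$

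This is understood as zero if $a=0$ or $\ell>\ell_{\max}$. If $i<\tau$ and $z^i=b_ia'v_\alpha$, where $\alpha$ has age $i$ and level $\ell'$ and $0\le a'\le K\varepsilon_{\ell'}$, then $F$ sets

$$z^{i+1}_{\text{next}}=b_{i+1}a'\,\psi_{\ell'}(w)\,v_{(\alpha,Q_{\ell'}(w))}.$$

The old $z^\tau$ is discarded.

*The supervisor.* Let $\Delta$ be the $m+1$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^m$. Give each track point $y'$ and each full address $\alpha$ an independent uniform *color* $s_{y'},s_\alpha\in\Delta$. Define

$$\tilde\pi(x)=\zeta L\sum_{y'\in\mathcal Y}\big(\eta/2-\|y-y'\|\big)_+s_{y'}+\kappa\sum_{s\in\Delta}G_s(z^\tau)\,s, \tag{7}$$

where an empty maximum is zero and

$$G_s(z)=\max_{\alpha:\,s_\alpha=s}\big(\langle z,v_\alpha\rangle-\zeta\|z\|\big)_+,\qquad\kappa=\frac{(1-\zeta)L}{\theta_m(1+2\zeta\sqrt{m+1})}.$$

*Lemma 4.5:* The map $F$ has a $C$-Lipschitz extension to all states that does not depend on the colors. With $f(x,u,w)=F(x,u-\tilde\pi(x),w)$, every coloring satisfies (A1)–(A3), with $A=2\sqrt k$ and with $\Lambda$ independent of $\varepsilon$.

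*Proof:* So far $F$ is defined on a product set, so we check each argument separately.

- In $w$, an address changes only where a cutoff vanishes. Between changes, the slope is at most $C$, because amplitudes at level $\ell$ are at most $K\varepsilon_\ell$.
- In $a$, the level changes only where $\psi(\nu)=0$. Between changes, $a\psi(\nu)$ has slope at most $1+1/(\zeta\ln K)\le1+\zeta$ in absolute value.
- In $z^i$, the map is linear on each of finitely many segments from the origin. Points on different segments satisfy $\|z-z'\|\ge(\|z\|+\|z'\|)/2$, so the Lipschitz constant is at most $2b_{i+1}/b_i$.
- In $y$, the successor map is Lipschitz. The new packet has norm at most $b\varepsilon$ and depends only on the site.

A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [8]. This gives the extension.

Without errors, all $z^i$ remain zero, which gives (A2). For (A3), $y_t$ does not depend on the errors, and $z^i_t$ depends on them only through $e_{t-i}$. By the second item above, this dependence is $(1+\zeta)b_i$-Lipschitz. Since $(1+\zeta)(\sum_ib_i^2)^{1/2}\le\gamma$, (A3) holds for $j<\tau$. For $j\ge\tau$ the two states coincide.

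It remains to check $\tilde\pi$. The first term of Eq. 7 is $\zeta L$-Lipschitz, because its summands are nonzero on disjoint sets. For the second, given $z,z'$, each color $s$ in use has an address $\alpha_s$ of that color with

$$|G_s(z)-G_s(z')|\le|\langle z-z',v_{\alpha_s}\rangle|+\zeta\|z-z'\| .$$

These addresses are distinct, so the Gram matrix of their vectors has norm at most $1+m\zeta^2/2$. Hence $(G_s)_{s\in\Delta}$ is $(1+2\zeta\sqrt{m+1})$-Lipschitz. Since $\sum_{s\in\Delta}ss^\top=\theta_m^2I$, the second term is $(1-\zeta)L$-Lipschitz. ∎

We give the learner $F$ and all past disturbances. Whenever it makes a call at $x$, we also *reveal* the colors of all track points with $\|y-y'\|<\eta/2$ and of all full addresses with $\langle z^\tau,v_\alpha\rangle>\zeta\|z^\tau\|$. These colors determine $\tilde\pi(x)$, and so they determine the answer. We do the same at $x_t$, free of charge, after $u_t$ is chosen. Given the history, the hidden colors remain independent and uniform.

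If one call reveals $r\ge1$ addresses, then $r\zeta<\|\sum v_\alpha\|\le(r+r^2\zeta^2/2)^{1/2}$. A call therefore reveals at most $2/\zeta^2$ addresses and one track point. A free reveal involves only the current track point and the address of $z^\tau_t$.

Write $a_t=\min(\|e_t\|,\varepsilon)$. The packet born at time $t$ is *intact* if its level is at most $\ell_{\max}$ and all its cutoffs equal 1. In that case the second term of Eq. 7 at time $t+\tau$ equals $\mu a_ts_\alpha$, where $\mu=\kappa(1-\zeta)b$. As $\zeta\to0$, we have $\mu\to L\gamma/\theta_m>1$. We fix $\beta$ close to 1, and then $\zeta$ small, so that

$$\rho:=\big(1-(4p+5)\zeta\big)\,2^{\beta-1}\mu^\beta>1 .$$

Fix a budget $n$. A time $t<NM$ is *live* if two conditions hold at the start of step $t$: the burden so far is at most $n$, and at each level at most a fraction $\zeta$ of the current site's full addresses are revealed. The live times at each site form an initial interval.

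Let $I_t$ indicate that a call or violation occurs in steps $t,\dots,t+\tau$. Let $\mathcal F_t$ be the history after the free reveal at step $t$ and before $w_t$ is drawn.

*Lemma 4.6:* For small $\varepsilon$, at every live time $t$,

$$E\big[a_{t+\tau}^\beta+(2\mu\varepsilon)^\beta I_t\,\big|\,\mathcal F_t\big]\ge\rho\big(a_t^\beta-\varepsilon^\beta/M\big).$$

*Proof:* For $s$ uniform on $\Delta$, any $u\in\mathbb R^m$ and any $r>0$,

$$E\min(\|u-rs\|,2r)^\beta\ge2^{\beta-1}r^\beta. \tag{8}$$

To see this, take $r=1$ and let $u'$ be the projection of $u$ onto the unit ball. Then $\|u'-s\|\le\min(\|u-s\|,2)$ and $\|u'-s\|^\beta\ge2^{\beta-1}\langle s-u',s\rangle$. The inner product has mean 1.

If $a_t<a_{\min}$, the right side of the lemma is negative. Otherwise, given $\mathcal F_t$, the packet born at $t$ has one of two possible levels, both at most $\ell_{\max}$. Consider three bad events.

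1. The packet is not intact. This has probability at most $2\zeta+2\cdot2p\zeta$.
2. Its full address $\alpha$ was revealed before step $t$. Since $t$ is live, this has probability at most $2\zeta$.
3. For some $1\le i\le\min(\tau,t)$, we have $|w_t^{(1)}-w_{t-i}^{(1)}|\le\varepsilon$. This has probability at most $2\tau\varepsilon\le\zeta$.

All three are determined before $u_{t+\tau}$ is chosen. Suppose none occurs, and condition on the history up to that choice. Let $Y=a_{t+\tau}^\beta+(2\mu\varepsilon)^\beta I_t$. We claim that $Y$ has conditional mean at least $2^{\beta-1}(\mu a_t)^\beta$.

This is immediate if a call was made in steps $t,\dots,t+\tau$. Otherwise $s_\alpha$ is still hidden, since excluding the third event ensures that the intervening free reveals concern other addresses. Also $Y\ge\min(\|e_{t+\tau}\|,2\mu a_t)^\beta$, whether or not step $t+\tau$ is a violation. After conditioning on the track color at that step, Eq. 8 with $r=\mu a_t$ proves the claim.

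The bad events have total probability at most $(4p+5)\zeta$, so the lemma follows. ∎

*Theorem 4.7:* Suppose $\tau=0$ or $L\gamma_{\tau-1}>\theta_m$. Let $A\ge2\sqrt k$, and let $\Lambda$ be sufficiently large in terms of $k,q,m,L$ and $(\gamma_j)$. For all small $\varepsilon$ there is a dimension $d=O(\log(1/\varepsilon))$ with the following property. For every $T\ge\varepsilon^{-C}$ and every randomized learner, some system satisfying (A1)–(A3) has

$$\Pr\big[B\ge c\,\varepsilon^{-(k+q\tau)}\big]\ge0.9 .$$

Together with Theorem 4.3, this shows that the minimax expected burden, over all dimensions and horizons, is $\Theta(\varepsilon^{-(k+q\tau)})$.

*Proof:* First let $p\ge1$ and $T\ge NM+\tau$, and use the random system above. To bound $\Pr[B\le n]$, we may assume that the learner makes at most $n$ calls. Let $W$ be the number of live times, and let

$$S=\sum_{t\text{ live}}a_t^\beta .$$

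*Errors must be paid for.* Since the live times at each site form an interval,

$$\sum_{t\text{ live}}a_{t+\tau}^\beta\le S+N\tau\varepsilon^\beta .$$

If $t$ is live and $I_t=1$, one of the first $n+1$ units of burden falls in steps $t,\dots,t+\tau$. Thus $\sum_{t\text{ live}}I_t\le(\tau+1)(n+1)$. Summing Lemma 4.6 gives

$$(\rho-1)\,ES\le\varepsilon^\beta\big[N\tau+\rho N+(2\mu)^\beta(\tau+1)(n+1)\big],$$

and hence

$$ES\le C\varepsilon^\beta(n+N). \tag{9}$$

*Errors keep appearing.* At all but $n$ times $t<NM$, the color of $y_t$ is hidden when $u_t$ is chosen. At such a time, condition on the second term of Eq. 7 and apply Eq. 8 with $r=\zeta L\eta/2\le\varepsilon/2$. The conditional mean of $a_t^\beta$ is at least $c(\varepsilon/M)^\beta$. So $ES\ge c(\varepsilon/M)^\beta(EW-n)$, and

$$EW\le CM^\beta(n+N). \tag{10}$$

*Counting sites.* Suppose $B\le n$. At most $W/M$ sites are live throughout. At the first non-live time of any other site, some level $\ell$ has more than $\zeta\varepsilon_\ell^{-p}$ revealed addresses. There are two cases.

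- At least half of them were revealed by calls. Calls reveal at most $2n/\zeta^2$ addresses in total, so this happens for at most $4n\varepsilon^p/\zeta^3$ sites.
- At least half were revealed by packets. These packets were born at distinct live times of that site, each with $a_t\ge\varepsilon_\ell/K$. Since $\beta<p$, the site contributes at least $\frac{\zeta}{2K}\varepsilon_\ell^{\beta-p}\ge\frac{\zeta}{2K}\varepsilon^{\beta-p}$ to $S$.

Consequently,

$$N\,\mathbf 1\{B\le n\}\le W/M+Cn\varepsilon^p+C\varepsilon^{p-\beta}S .$$

Take expectations, and use Eqs. 9 and 10 together with $M^{\beta-1}\le\varepsilon^p$:

$$\Pr[B\le n]\le C\big(n\varepsilon^{k+p}+\varepsilon^p\big).$$

This is at most $0.1$ when $n=\lfloor c\varepsilon^{-(k+p)}\rfloor$ and $c,\varepsilon$ are small. Some fixed coloring satisfies the same bound.

Now let $p=0$. Let the state follow a path of adjacent points through a grid of spacing $4\varepsilon/L$ in $[0,1]^k$, regardless of the controls. The grid has $N'\ge(L/4\varepsilon)^k$ points. The successor map is 3-Lipschitz and extends by [8], and (A3) is trivial.

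Give the supervisor independent values $\pm(2\varepsilon,0,\dots,0)$ at the grid points, decreasing linearly to zero at distance $2\varepsilon/L$. A call reveals at most one sign. Each visit to a point with a hidden sign is a violation with conditional probability at least $1/2$. Hence $B>N'/8$ with probability tending to 1. ∎

Theorem 4.7 uses a long run and counts individual violations. With a larger threshold, the same exponent appears in the average loss over logarithmic horizons.

*Theorem 4.8:* There is an absolute constant $\theta_*$ such that the following holds if $q\tau\ge1$, $L\gamma_{\tau-1}\ge\theta_*$, and $A,\Lambda$ are sufficiently large. Let $n$ be large and $C\log n\le T\le n^c$. Suppose a learner makes at most $n$ calls and then controls a fresh rollout unaided. Then some system satisfying (A1)–(A3), with $d=O(\log n)$, has

$$\mathcal L_T\ge c\,(n\log n)^{-2/(k+q\tau)} .$$

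Training rollouts can be carried out through calls. The theorem thus covers DAgger, SHIV and noise injection, with $n$ counting labels and training steps.

*Proof:* Use the same $F$, with $\beta=1/2$, $\zeta=1/(4p+4)$ and $1/\varepsilon=\lceil(C_1n\log n)^{1/(k+p)}\rceil$. Start at a uniformly random site, at a uniformly random one of its first $\lfloor M/2\rfloor$ points. For $T\le\varepsilon^{-1/2}$, the rollout remains at that site.

Draw the colors uniformly from $[-1,1]\times\{0\}^{m-1}$, and replace the second term of Eq. 7 by

$$\tfrac L4\sum_{\alpha\text{ full}}\big(\langle z^\tau,v_\alpha\rangle-\tfrac34\|z^\tau\|\big)_+s_\alpha .$$

Since $\|v_\alpha+v_{\alpha'}\|\le3/2$, at most one summand is nonzero. The term is therefore $7L/16$-Lipschitz, (A1)–(A3) still hold, and each call reveals at most one address. A packet whose cutoffs have product $\Psi$ contributes $\mu\Psi a_ts_\alpha$, where now $\mu=Lb/16$.

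We need two moment bounds. First, $E\|u-s\|^{-1/4}\le4/3$ for a hidden color $s$ and any $u$. Second, each scalar cutoff satisfies $E\psi^{-1/2}=1+2\zeta$. Cauchy–Schwarz and a sum over the two possible levels then give

$$E[\Psi^{-1/4}\mid\mathcal F_t]\le\big(2(1+2\zeta)^{p+1}\big)^{1/2}\le2 .$$

Let $J=\lceil\log_2M\rceil$, and consider times $t_i=t_0+i\tau<T$ for $0\le i\le J$. Let $\mathcal E_i$ be the event that

- the track color at $t_0$ is hidden when $u_{t_0}$ is chosen, and
- for each $j<i$, we have $a_{t_j}\ge a_{\min}$, and the color of the packet born at $t_j$ is hidden when $u_{t_{j+1}}$ is chosen.

Put $\phi_i=E[(\varepsilon/a_{t_i})^{1/4}\mathbf 1_{\mathcal E_i}]$. Since $(\varepsilon/a_t)^{1/4}\le1+(\varepsilon/\|e_t\|)^{1/4}$, the moment bounds give

$$\phi_0\le CM^{1/4},\qquad\phi_{i+1}\le1+\tfrac83\mu^{-1/4}\phi_i\le1+\phi_i/2,$$

provided $\theta_*$ is a large enough absolute constant. Thus $\phi_i\le CM^{1/4}$ for all $i$, and $\phi_J\le3$.

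Because the start is random, $\Pr[\mathcal E_0^c]\le3n/(NM)$. There are three ways for $\mathcal E_i$ to hold while $\mathcal E_{i+1}$ fails.

1. We have $a_{t_i}<a_{\min}$. By Markov's inequality, this contributes at most $\phi_iM^{-1/2}\le CM^{-1/4}$.
2. The address was revealed in training. Averaging over the site, this contributes at most $n\varepsilon^{k+p}$.
3. An earlier packet of the rollout had the same address. This contributes at most $2T\varepsilon$.

Since $J=O(\log n)$, these bounds sum to at most $1/4$ for large $C_1$ and $n$. Markov's inequality and $\phi_J\le3$ now give $\Pr[a_{t_J}\ge\varepsilon/12^4]\ge1/2$. This applies at every time in $[J\tau,T)$. For $T\ge2J\tau$ we obtain $\mathcal L_T\ge c\varepsilon^2$ on average over colorings, and hence for some coloring. ∎

## V. Discussion of Analysis

SHIV was designed on the premise that a novelty test can keep the supervisor's burden manageable in high dimensions. Theorem 4.3 confirms this for the look-back variant, whose total number of labels depends on neither $d$ nor $T$. By Theorem 4.7, no other query rule, policy class or training procedure improves on it by more than a constant factor in the worst case.

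The exponent, however, can exceed the dimension of the demonstrations. With $k=q=m=1$, the supervisor in our construction stays on a line segment, and $O(1/\varepsilon)$ labels determine its policy there to accuracy $\varepsilon$. Imitating it still costs $\Theta(\varepsilon^{-(1+\tau)})$. Each step of recovery lets another disturbance shape the states that the robot must learn to correct. If $\gamma_j=\Gamma e^{-j/t_*}$ with $L\Gamma>\theta_m$, then $\tau=\lfloor t_*\ln(L\Gamma/\theta_m)\rfloor+1$, so the exponent grows linearly with the supervisor's time constant.

The analysis also shows when this cost disappears. The same algorithm needs only $O(\varepsilon^{-k})$ labels if the dynamics are deterministic, if they are smooth, if $L\gamma_0<\theta_m$, or if $d$ is bounded. Lemma 4.2 further shows that a dimension of order $\log(1/\varepsilon)$, which suffices for the lower bound, is necessary for any larger exponent.

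Some limits remain. Labels are assumed exact, and the constants in the upper bound can be exponential in $m\tau$. The lower bounds charge for simulated transitions, and they do not apply when the dynamics are known in advance. Finally, when $L\gamma_{\tau-1}=\theta_m$ exactly, Theorem 4.3 still holds, but we have not determined whether it is tight.
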